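\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,times,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\rr}{\mathfrak{r}}
\newcommand{\OTS}{\textsc{Het-OTS}}
\newcommand{\TS}{\textsc{Het-TS}}
\allowdisplaybreaks

\title{The Exact Price of a Fixed Communication Schedule\\ in Federated Best Arm Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study fixed-confidence best arm identification by heterogeneous clients that contact a server at instants chosen in advance. Chen, Karthik, Tan and Chee showed that communicating at the instants $\lceil(1+\lambda)^r\rceil$ suffices to come within a factor $2(1+\lambda)$ of the optimal expected stopping time $c^*\log(1/\delta)$ as the error probability $\delta$ vanishes. We reduce the factor to $1+\lambda$, and to $\lambda/\log(1+\lambda)$ by shifting the schedule at random. We prove that both constants are optimal for the number of rounds used, which answers a question left open by those authors. Our upper bound holds at every confidence level. When all clients share $K$ arms, it contains a term of order $c^*\exp\sqrt{2\log(1+\lambda)\log K}$, up to logarithmic factors, and we show that no algorithm on this schedule avoids that term. Finally, we determine, with its leading constant, the number of rounds needed to stay within a factor $\alpha$ of the optimal time over a wide range of instances. For fixed $\alpha$, the answer changes form when $\log K$ is of order $(\log\log(1/\delta))^2$.
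\end{abstract}

\section{Introduction}
In fixed-confidence best arm identification, a learner samples arms until it can name the best one with error probability at most $\delta$. For a learner that sees each observation immediately, the least expected stopping time is known to first order as $\delta\to0$ \cite{GK}. This paper asks how much is lost when the observations are spread over several clients and can be pooled only at instants fixed beforehand.

\subsection{Problem Setup and Objective}
We work in the model of Chen, Karthik, Tan and Chee \cite{CKTC}. Each of $M$ clients samples from its own subset of $K$ Gaussian arms. The value of an arm is the average of its local means, and the server must find the most valuable arm in each client's subset. Write $L=\log(1/\delta)$. On an instance $v$, every algorithm with error probability at most $\delta$ needs expected time at least $c^*(v)\log\frac1{4\delta}$, where $c^*(v)$ is recalled in Section~\ref{sec:prelim}. The main result of \cite{CKTC} (Theorem~5.2 and Corollary~5.3 there) is that their algorithm \TS$(\lambda)$, which communicates at the instants $\lceil(1+\lambda)^r\rceil$, has stopping time $\tau$ and number of rounds $\rr$ satisfying
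\begin{equation}\label{eq:source}
\limsup_{\delta\to0}\frac{\E_v[\tau]}{L}\le 2(1+\lambda)\,c^*(v),\qquad
\limsup_{\delta\to0}\frac{\E_v[\rr]}{\log_{1+\lambda}L}\le1 .
\end{equation}
They ask for a lower bound on the number of rounds in terms of the factor $\alpha$ by which the stopping time exceeds the optimum \cite[Remark~1]{CKTC}. Our objective is to find the exact trade-off between $\alpha$ and the number of rounds, and to find how small $\delta$ must be for the limiting trade-off to apply.

\subsection{Motivating Examples}
In both examples every client can pull every arm.

\textbf{Equal gaps:} Let all suboptimal arms have gap $\Delta$. The allocation of \TS\ converges to the uniform one \cite[Appendix~G]{CKTC}, which needs time about $4KL/(M\Delta^2)$. On the other hand, \eqref{eq:cstar} below gives $c^*(v)=2(1+\sqrt{K-1})^2/(M\Delta^2)$. The ratio of the two times tends to $2$ as $K$ grows. Removing the factor $2$ from \eqref{eq:source} therefore requires a different algorithm.

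\textbf{Gaps at many scales:} For each $s\le\log_2K$, let about $K2^{-s}$ arms have squared gap proportional to $2^{-s}$. Informally, a round of length $xc^*(v)$ can reduce the number of undecided arms by a factor of about $x$. On the exponential schedule, the first $J$ rounds after time $c^*(v)$ reduce it by about $(1+\lambda)^{J^2/2}$. This reaches $K$ only when $(1+\lambda)^J\approx\exp\sqrt{2\log(1+\lambda)\log K}$. The resulting delay is invisible in \eqref{eq:source}. Theorems~\ref{thm:burn} and~\ref{thm:main} establish it rigorously.

\subsection{Contributions}
\begin{itemize}[leftmargin=*]
\item We give an algorithm, \OTS$(\lambda)$, for which the constant $2(1+\lambda)$ in \eqref{eq:source} becomes $1+\lambda$ on the same schedule, and $\lambda/\log(1+\lambda)$ on a randomly shifted one. For doubling rounds, the constant falls from $4$ to $2$ and to about $1.44$, respectively. The bound on the rounds is unchanged, and the server broadcasts $K+1$ numbers per round.
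\item The guarantee is non-asymptotic (Theorem~\ref{thm:main}). For instance, if all clients share all arms and $c^*(v)\ge K$, then on the shifted schedule
\[
\E_v[\tau]\le\frac{\lambda}{\log(1+\lambda)}\,c^*(v)\Big(L+C_\lambda\sqrt{L\ell}+C_\lambda\,\ell\, e^{\sqrt{2\log(1+\lambda)\log K}}\Big)
\]
for every $\delta$ and $M$. Here $\ell$ is logarithmic in $K$ and doubly logarithmic in $c^*(v)$ and $L$.
\item Both leading constants are optimal (Theorem~\ref{thm:oblivious}). The last term is necessary up to a factor $O(\log^5K)$, even if clients adapt between rounds and send unlimited messages (Theorem~\ref{thm:burn}).
\item We bound the number of rounds from below in terms of $\alpha$ (Theorem~\ref{thm:rounds}) and match the bound (Theorem~\ref{thm:tradeoff}). With shared arms and a deterministic schedule, and under the growth conditions stated there, being within a factor $\alpha$ of optimal on all instances of hardness between $K$ and $\bar c$ takes
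\[
(1+o(1))\max\Big\{\frac1{\log\alpha},\ \frac{2\log K}{\log^2(\alpha L)}\Big\}\log\bar c
\]
rounds. For random schedules, $\log\alpha$ is replaced by the positive root $h$ of $e^h-1=\alpha h$.
\end{itemize}

\subsection{Related Works}
\textbf{Federated and collaborative bandits:} The closest work is \cite{CKTC}, and we know of no improvement of \eqref{eq:source} in its model. R\'eda, Vakili and Kaufmann \cite{RVK} treat weighted averages of local means, count total samples, and use phases of data-dependent length. Their high-probability bound loses a factor of order $\log(1/\Delta_{\min})$, where $\Delta_{\min}$ is the least gap. Tao, Zhang and Zhou \cite{TZZ} developed round elimination for collaborative identification. Karpov and Zhang \cite{KZ} showed that, with a fixed budget and heterogeneous agents, a limit of $R=O(\log K/\log\log K)$ rounds costs a factor $K^{\Theta(1/R)}$. Lemma~\ref{lem:hard} borrows their idea that local adaptivity does not help when part of each mean is held by other clients. We use a different prior and a single-arm change of measure, which accommodate unequal rounds and give the exact constant in the exponent.

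\textbf{Batched bandits:} For a single learner, Jin et al.\ \cite{Jin} attain the optimal constant with three batches in expectation as $\delta\to0$. Tuynman and Degenne \cite{TD} give a finite-confidence algorithm that loses a constant factor and an additive term of order $Kc^*\log c^*$. They also prove a lower bound on the number of batches, in which $\alpha$ enters through $\log(\alpha L)$ in the denominator. Both papers choose batch lengths from the data, which the model of \cite{CKTC} excludes. Grids fixed in advance have been studied for regret \cite{Perchet,Gao}. The random shift of a geometric grid is a classical device of online search and bidding \cite{KRT,CKNY}.

\textbf{Finite-confidence analysis:} Optimistic versions of Track-and-Stop \cite{GK} are due to Degenne, Koolen and M\'enard \cite{DKM}; see also \cite{PBC}. These algorithms adapt after each pull, and their remainder terms are polynomial in $K$. We use optimism in the same spirit, but must control the progress made in each single round.

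\section{Notations and Preliminaries}\label{sec:prelim}
Client $m\in[M]$ holds a set $S_m\subseteq[K]$ of at least two arms, and arm $i$ is held by $M_i\ge1$ clients. At each time step, each client pulls one of its arms. A pull of arm $i$ by client $m$ returns an independent $\mathcal N(\mu_{i,m},1)$ sample. Put $\mu_i=M_i^{-1}\sum_{m:i\in S_m}\mu_{i,m}$. Let $\mathcal P$ be the set of instances $v=(\mu_{i,m})$ for which every $a_m^*=\arg\max_{i\in S_m}\mu_i$ is unique, and let $\mathrm{Alt}(v)=\{v'\in\mathcal P:a^*(v')\ne a^*(v)\}$. Define
\[
S=\max_m|S_m|,\qquad W=S\max_m\max_{i,j\in S_m}\frac{M_i}{M_j}\le KM .
\]
We speak of \emph{full access} when $M\ge2$ and $S_m=[K]$ for all $m$. In that case $W=S=K$.

A \emph{schedule} is an unbounded nondecreasing sequence $(b_r)_{r\ge1}$ of positive integers, chosen before sampling begins. It may depend on $\delta$ and on the sets $S_m$. It is \emph{deterministic} in \cite{CKTC}; we also consider \emph{random} schedules, drawn from a seed that all parties share. A client's pull may depend on the seed, on its own past, and on everything observed by any client up to the last earlier communication instant. The server stops at a time $\tau=b_{\rr}$ and outputs $\hat a=(\hat a_m)$. An algorithm is \emph{$\delta$-PAC} if, for every $v\in\mathcal P$, it stops almost surely and $\PP_v(\hat a\neq a^*(v))\le\delta$. To treat both kinds of schedule together, set
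\[
\phi(h)=e^h\quad\text{for deterministic schedules},\qquad
\phi(h)=\frac{e^h-1}{h}\quad\text{for random schedules}.
\]
Each is an increasing bijection from $(0,\infty)$ to $(1,\infty)$. For $\lambda>0$ we write $q=1+\lambda$ and $h=\log q$. The symbol $C_\lambda$ stands for $\lambda+1/\lambda$ raised to a universal power, which may change from line to line.

Let $\Gamma$ be the set of allocations $\omega=(\omega_{i,m})$ that assign to each client a probability vector on $S_m$. The hardness of $v$ is defined by
\[
c^*(v)^{-1}=\max_{\omega\in\Gamma}\ \inf_{v'\in\mathrm{Alt}(v)}\ \sum_m\sum_{i\in S_m}\omega_{i,m}\frac{(\mu_{i,m}-\mu'_{i,m})^2}2 .
\]
Put $\Delta_{m,i}=\mu_{a^*_m}-\mu_i$. The infimum is evaluated in \cite[Appendix~A]{CKTC}, with the result
\begin{equation}\label{eq:cstar}
c^*(v)=\min_{\omega\in\Gamma}\ \max_{m}\max_{j\in S_m\setminus\{a_m^*\}}\frac{2\big(V_{a_m^*}(\omega)+V_j(\omega)\big)}{\Delta_{m,j}^2},
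\qquad V_i(\omega)\coloneqq\frac1{M_i^2}\sum_{m:i\in S_m}\frac1{\omega_{i,m}} .
\end{equation}
Every allocation has $V_i(\omega)\ge1/M_i$, and the uniform allocation $\omega^{\rm u}$ has $V_i(\omega^{\rm u})\le S/M_i$.

We need a version of \eqref{eq:cstar} whose index set does not involve the best arms. Let $e=(m,i,j)$ range over all triples with $i\neq j$ in $S_m$. For a positive vector $U=(U_e)$, put
\[
F(\omega,U)=\max_e\frac{2(V_i(\omega)+V_j(\omega))}{U_e^2},\qquad c(U)=\min_{\omega\in\Gamma}F(\omega,U).
\]
Let $D_e=\Delta_{m,i}+\Delta_{m,j}$. Then $c(D)=c^*(v)$. Indeed, if $x$ is the maximum in \eqref{eq:cstar} for a given $\omega$, and $i,j\neq a_m^*$, then $2(V_i+V_j)\le x(\Delta_{m,i}^2+\Delta_{m,j}^2)\le xD_e^2$, so the additional triples do not change the maximum.

\section{Lower Bound: Converse}
We first show that early stopping is improbable. We then bound the progress that a given schedule permits. The two results together yield the bounds on the number of rounds. All proofs are in the appendices.

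\subsection{Lower Bound on the Stopping Time}
A bound on $\E_v[\tau]$ alone does not locate $\tau$ on the schedule. We use the following tail bound, which has no explicit dependence on $K$ or $M$.

\begin{lemma}\label{lem:strong}
For every $\delta$-PAC algorithm, $v\in\mathcal P$ and $0<t\le c^*(v)L$,
\[
\PP_v(\tau\le t)\le\delta+\exp\Big(-\big(\sqrt L-\sqrt{t/c^*(v)}\big)^2\Big).
\]
\end{lemma}

\subsection{The Cost of Many Arms}
Under full access with $K\geq4$, put $k=\lfloor\log_2K\rfloor$. For $c_0,T>0$, define
\begin{equation}\label{eq:sigma}
\beta_0=\frac{c_0}{2^{13}k^3},\qquad \Sigma(c_0,T)=\sum_{r:\ \beta_0<b_r\le T}\log\frac{2b_r}{\beta_0}.
\end{equation}
The next lemma says that this sum must reach about $\log K$ before an algorithm can stop.

\begin{lemma}\label{lem:hard}
Assume full access and $K\ge4$. For each $c_0>0$ there are finitely supported priors $\pi_-$ and $\pi_+$ on $\mathcal P$ with the following properties.
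\begin{enumerate}[label=(\alph*)]
\item Under $\pi_-$, we have $c_0\le c^*(v)\le72Kc_0$ surely, and the mean of $c^*(v)$ is at most $80kc_0$.
\item Take any algorithm with a deterministic schedule, and any $T$ with $\Sigma(c_0,T)\le\log(K/2)$. Let $\PP_\pm$ be the law of its run when $v\sim\pi_\pm$, and let $\mathrm{err}$ be the event that it stops with a wrong answer. Then
\[
\PP_-(\tau>T)+\PP_-(\mathrm{err})+\PP_+(\mathrm{err})\ge\tfrac12 .
\]
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:burn}
Assume full access, $K\ge4$ and $\delta\le1/8$. Consider a $\delta$-PAC algorithm with schedule $b_r=\lceil(1+\lambda)^{r+\xi}\rceil$, where $\xi\in[0,1)$ is fixed or random. For every $c_0>0$ there is an instance with $c_0\le c^*(v)\le72Kc_0$ and
\[
\E_v[\tau]\ge c^*(v)\,\frac{\exp\sqrt{2\log(1+\lambda)\log K}}{C_\lambda\log^4K}.
\]
\end{theorem}

\subsection{Lower Bounds on the Expected Number of Communication Rounds}
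The first result is the converse to statements of the form \eqref{eq:source}. It holds for arbitrary sets $S_m$.

\begin{theorem}\label{thm:oblivious}
Consider a family of $\delta$-PAC algorithms, $\delta\in(0,1)$, whose schedule has a law that does not depend on $\delta$. If $\limsup_{\delta\to0}\E_v[\tau]/L\le\alpha\,c^*(v)$ for some $v\in\mathcal P$ and $\alpha>1$, then
\[
\liminf_{\delta\to0}\frac{\E_v[\rr]}{\log L}\ge\frac1{\phi^{-1}(\alpha)}.
\]
\end{theorem}

A schedule that depends on $\delta$ can be tuned to one instance, so for such schedules we ask for a guarantee on many instances. Definition~3.6 of \cite{CKTC} asks for one on all of $\mathcal P$. Taken literally, this cannot be met, since $\tau\ge1$ while $c^*(v)$ can be arbitrarily small. As in \cite{TD}, we restrict the hardness to an interval.

\begin{definition}
A $\delta$-PAC algorithm is \emph{$\alpha$-optimal on $[c_1,c_2]$} if $\E_v[\tau]\le\alpha\,c^*(v)L$ whenever $c_1\le c^*(v)\le c_2$.
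\end{definition}

\begin{theorem}\label{thm:rounds}
Let $L\ge1$, $\alpha\ge\alpha_0>1$ and $0<c_1<c_2$. Consider an algorithm that is $\alpha$-optimal on $[c_1,c_2]$, and any instance with $c^*(v)\ge c_2$.
\begin{enumerate}[label=(\alph*)]
\item For a constant $C_0$ depending only on $\alpha_0$,
\[
\E_v[\rr]\ge\big(1-C_0L^{-1/4}\big)\frac{\log(c_2/c_1)}{\phi^{-1}(\alpha)}.
\]
\item Under full access with $K\ge4$, for every $\epsilon\in(0,1)$,
\[
\E_v[\rr]\ge\Big(1-2\epsilon-5\delta-e^{-(\sqrt L-1)^2}\Big)\,
\frac{2\log(K/2)}{\log^2(2^{21}k^4\alpha L/\epsilon)}\,\Big(\log\frac{\epsilon c_2}{2^7K\alpha L\,c_1}\Big)_+ .
\]
\end{enumerate}
\end{theorem}

\section{The Heterogeneous Optimistic Track-and-Stop (\texorpdfstring{\OTS$(\lambda)$}{Het-OTS}) Algorithm}
The algorithm optimises its allocation for upper confidence bounds on the gaps $D_e$. It adds uniform exploration in proportion to the relative width of those bounds.

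\paragraph{Communication strategy:} Take $\xi=0$ in the deterministic version, and $\xi$ uniform on $[0,1)$ in the random version. Put $t_r=q^{r+\xi}$ for $r\ge0$, and $b_r=\lceil t_r\rceil$ for $r\ge1$, with $b_0=0$. Round $r$ consists of the time steps in $(b_{r-1},b_r]$. Let $n_r=t_r-t_{r-1}-S-1$, and let $r_0$ be the first $r\ge1$ with $n_r\ge S+1$. Earlier rounds are ignored. Note that $t_{r_0}\le C_\lambda S$, and that
\begin{equation}\label{eq:nr}
n_r\ge\frac{\lambda t_r}{2q},\qquad b_r-b_{r-1}\ge n_r+S\qquad(r\ge r_0).
\end{equation}

\paragraph{Sampling strategy at each client:} Round $r\ge r_0$ uses an allocation $\omega(r)$, with $\omega(r_0)=\omega^{\rm u}$. Client $m$ pulls each arm $i\in S_m$ exactly $\lceil n_r\omega_{i,m}(r)\rceil$ times and reports the means of these samples. The pulls fit in the round by \eqref{eq:nr}; any spare pulls are discarded. The server averages the $M_i$ reports on arm $i$ to obtain $Y_i(r)$. With
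\[
\ell_r=\log\big(2K^3r(r+1)(1+\log t_r)\big),\qquad w_i(r)=\sqrt{2\ell_rV_i(\omega(r))/n_r},
\]
and dropping the argument $r$, it computes
\[
U_{(m,i,j)}=2\max_{l\in S_m}(Y_l+w_l)-(Y_i-w_i)-(Y_j-w_j),\qquad
\gamma_r=\max_{e}\frac{w_i+w_j}{U_e}.
\]
Since $U_e\ge2(w_i+w_j)$, we have $0<\gamma_r\le1/2$. The next allocation is
\[
\omega(r+1)=(1-\gamma_r)\,\omega^U+\gamma_r\,\omega^{\rm u},
\]
where $\omega^U$ is the minimiser of $F(\cdot,U)$ constructed in Section~\ref{sec:alloc}. That minimiser is encoded by one vector $G\in\mathbb R^K$, so the server broadcasts only $(G,\gamma_r)$.

\paragraph{Stopping and recommendation rules at the server:} For $i\ne j$, let
\[
\rho_{ij}(r)=\frac{n_r}{V_i(\omega(r))+V_j(\omega(r))},\qquad
P_{ij}(r)=\sum_{s=r_0}^r\rho_{ij}(s),\qquad
Z_{ij}(r)=\frac{\sum_{s=r_0}^r\rho_{ij}(s)\big(Y_i(s)-Y_j(s)\big)}{\sqrt{2P_{ij}(r)}} .
\]
The server stops at the first $r\ge r_0$ at which every client $m$ has an arm $i\in S_m$ with
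\begin{equation}\label{eq:stop}
Z_{ij}(r)\ge1+\sqrt{L+\ell_r}\qquad\text{for all }j\in S_m\setminus\{i\}.
\end{equation}
It outputs these arms. This is the only place where $\delta$ is used.

\section{Results on the Performance of \texorpdfstring{\OTS$(\lambda)$}{Het-OTS}}
\begin{theorem}\label{thm:pac}
Both versions of \OTS$(\lambda)$ are $\delta$-PAC, for all $\lambda>0$ and $\delta\in(0,1)$.
\end{theorem}

Our main result bounds the stopping time and the number of rounds at every confidence level.

\begin{theorem}\label{thm:main}
Fix arbitrary sets $S_m$, $\lambda>0$, $\delta\in(0,1)$ and $v\in\mathcal P$. Write $c^*=c^*(v)$, and put
\[
\ell=\log\Big(eK\log\big(e+c^*(1+L)\big)\Big),\qquad H=c^*\ell+S,\qquad
B=\min\Big\{S,\ e^{\sqrt{2\log(1+\lambda)\log W}}\Big\},
\]
\[
T_\delta(v)=c^*L+C_\lambda\sqrt{c^*LH}+C_\lambda HB .
\]
Then \OTS$(\lambda)$ satisfies
\[
\E_v[\tau]\le\phi(h)\,T_\delta(v),\qquad \E_v[\rr]\le1+\log_{1+\lambda}T_\delta(v).
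\]
Here $\phi(h)=1+\lambda$ for the deterministic version and $\phi(h)=\lambda/\log(1+\lambda)$ for the random version.
\end{theorem}

\begin{corollary}\label{cor:limit}
For every $v\in\mathcal P$, \OTS$(\lambda)$ satisfies
\[
\limsup_{\delta\to0}\frac{\E_v[\tau]}{L}\le\phi(h)\,c^*(v),\qquad
\limsup_{\delta\to0}\frac{\E_v[\rr]}{\log_{1+\lambda}L}\le1 .
\]
Moreover, $\limsup_{\delta\to0}\tau/L\le(1+\lambda)c^*(v)$ almost surely.
\end{corollary}

By Theorem~\ref{thm:oblivious}, no algorithm with a $\delta$-independent schedule of the same kind can improve one of the two displayed bounds while keeping the other, on any instance. For the term $HB$, take $c_0=K$ and $\delta=1/8$ in Theorem~\ref{thm:burn}. On the resulting instance, the upper and lower bounds differ by a factor of at most $C_\lambda\log^5K$.

We next optimise over all schedules, including those that depend on $\delta$. Let $\mathfrak R$ be the infimum of $\sup\{\E_v[\rr]:c^*(v)\le\bar c\}$ over all algorithms that are $\alpha$-optimal on $[K,\bar c]$. It is defined separately for deterministic and for random schedules.

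\begin{theorem}\label{thm:tradeoff}
Let $\delta,\alpha,\bar c,K,M$ and the sets $S_m$ vary along a sequence with $\delta\to0$, $\liminf\alpha>1$, and
\begin{equation}\label{eq:regime}
\alpha=(WL)^{o(1)},\qquad \alpha KL=\bar c^{\,o(1)},\qquad \log(KW\log\bar c)=(\alpha L)^{o(1)} .
\end{equation}
Then
\[
\frac{1-o(1)}{\phi^{-1}(\alpha)}\le\frac{\mathfrak R}{\log\bar c}\le(1+o(1))\max\Big\{\frac1{\phi^{-1}(\alpha)},\ \frac{2\log W}{\log^2(\alpha L)}\Big\}.
\]
Under full access, where $W=K$, the second inequality is an asymptotic equality.
\end{theorem}

For fixed $\alpha$ and any fixed system of clients, the two sides agree. Under full access with $\alpha$ fixed, $\log K\sim\kappa\log^2L$ and, say, $\log\bar c=\log^3L$, the limit of $\mathfrak R/\log\bar c$ is $\max\{1/\phi^{-1}(\alpha),2\kappa\}$. Once the second term dominates, accepting a larger constant $\alpha$ saves no communication to first order.

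\section{Solving the Optimal Allocation}\label{sec:alloc}
Chen et al.\ describe the optimiser of a relaxation of \eqref{eq:cstar} by a single global vector, which they compute as an eigenvector \cite[Section~6]{CKTC}. The relaxation is the source of their factor $2$. The exact problem has the same structure, once a convex program in $K$ variables has been solved. Define $u_i\in\mathbb R^M$ by $u_{i,m}=\mathbf 1_{\{i\in S_m\}}/M_i$, and let $\Phi(p)$ be the largest eigenvalue of $\sum_ip_iu_iu_i^\top$.

\begin{proposition}\label{prop:alloc}
For every positive $U$,
\begin{equation}\label{eq:sdp}
c(U)=\min\Big\{\Phi(p):\ p\in(0,\infty)^K,\ \ \frac2{p_i}+\frac2{p_j}\le U_e^2\ \text{ for all }e=(m,i,j)\Big\}.
\end{equation}
Let $p$ be a minimiser. Let $z\in(0,\infty)^M$ consist of a Perron vector of each irreducible diagonal block of $\sum_ip_iu_iu_i^\top$, and put $G_i=p_i\langle u_i,z\rangle/M_i$. Then $\omega^U_{i,m}=G_i/\sum_{j\in S_m}G_j$ minimises $F(\cdot,U)$.
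\end{proposition}
The algorithm may choose among minimisers by any fixed measurable rule.

\section{Concluding Remarks and Future Work}
A schedule fixed in advance causes two delays. The server must wait for the next communication instant, which costs the factor $\phi(h)$. The clients also need several rounds to learn how to allocate their pulls, which costs the term $HB$. We identified the first delay exactly, and the second up to logarithmic factors under full access. We do not know whether $W$ can be replaced by $S$ for general sets $S_m$, and we do not claim that the term $\sqrt{c^*LH}$ is optimal. Our lower bounds on rounds do not apply when the communication instants are chosen from the data.

\appendix

\section{Proof of Lemma \ref{lem:strong}}
We condition on success before choosing the alternative, as in change-of-measure proofs of strong converses \cite{TW}. We may assume that $t$ is an integer and that the clients keep pulling until time $t$. Let $E=\{\tau\le t,\ \hat a=a^*(v)\}$, and assume $p=\PP_v(E)>0$. Let $N_{i,m}$ count the pulls up to time $t$. A bar denotes expectation under $\PP_v(\cdot\mid E)$. Note that $(\bar N_{i,m}/t)\in\Gamma$.

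For $v'\in\mathrm{Alt}(v)$, the log-likelihood ratio of $v$ to $v'$ at time $t$ is $I+Q$. Here $I=\sum N_{i,m}(\mu_{i,m}-\mu_{i,m}')^2/2$, and $Q$ is the sum of $(\mu_{i,m}-\mu'_{i,m})(X-\mu_{i,m})$ over all observations $X$. For $\theta>0$ we have $\E_v[e^{\theta Q-\theta^2I}]=1$. Jensen's inequality gives $pe^{\theta\bar Q-\theta^2\bar I}\le1$, and optimising $\theta$ gives $\bar Q\le2\sqrt{\bar I\log(1/p)}$. By Jensen's inequality again,
\[
\delta\ge\PP_{v'}(E)=\E_v[e^{-I-Q}\mathbf 1_E]\ge p\,e^{-\bar I-\bar Q}.
\]
Thus $\sqrt L\le\sqrt{\bar I}+\sqrt{\log(1/p)}$. The infimum of $\bar I$ over $v'$ is at most $t/c^*(v)$, by the definition of $c^*(v)$. Since $\PP_v(\tau\le t)\le p+\delta$, the lemma follows. \qed

\section{Proof of Lemma \ref{lem:hard}}
\textbf{The priors.} Split the clients into groups $g=1,2$, each of size at least $M/3$, and put $x_0=Mc_0/K$. For $s\in\{0,\dots,k-1\}$, an arm has \emph{type} $(g,s)$ if its local mean is $-(2^sx_0)^{-1/2}$ throughout group $g$ and $0$ in the other group. Let $\pi$ be the law on types with $\pi(g,s)\propto2^{-s}$, so that $2^{-s-2}\le\pi(g,s)\le2^{-s-1}$.

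Arm $K$ has all local means $0$. Choose a tagged arm $I$ uniformly from $[K-1]$, and give the remaining arms independent types from $\pi$. Under $\pi_\pm$, all local means of $I$ equal $\pm(Kx_0)^{-1/2}$. The best arm is $K$ under $\pi_-$ and $I$ under $\pi_+$. We also use the laws $\PP_0$ and $\PP_{g,s}$ of the run in which $I$ instead has all means $0$, or has type $(g,s)$. No correctness is required under $\PP_0$.

\textbf{Part (a).} Let $\Delta_j=-\mu_j$ and $\Theta=\sum_{j<K}\Delta_j^{-2}$. Give every client the allocation $\omega_K=1/2$, $\omega_j=\Delta_j^{-2}/(2\Theta)$. Then $V_K\le V_j=2\Theta\Delta_j^2/M$, so $c^*(v)\le8\Theta/M$ by \eqref{eq:cstar}. An arm of type $(g,s)$ has $\Delta_j^{-2}\le9\cdot2^sx_0$, and $\Delta_I^{-2}=Kx_0$. Hence $\Theta\le9K^2x_0$. The mean of $2^s$ under $\pi$ is at most $k$, so the mean of $\Theta$ is at most $10kKx_0$. This proves both upper bounds. The pair $(K,I)$ in \eqref{eq:cstar} gives $c^*(v)\ge4Kx_0/M\geq c_0$.

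\textbf{Part (b).} Generate in advance one infinite stack of samples for each arm and each group. The clients of a group read successive entries, in a fixed order when their pulls are simultaneous. Let $\mathcal R$ consist of $I$, the seed, and the stacks of all arms other than $I$. Under all the laws above, $\mathcal R$ has the same distribution, and $\mathcal R$ and the two stacks of $I$ are mutually independent.

Let $N_g(t)$ count the pulls of $I$ by group $g$ up to time $t$, and let $N=N_1+N_2$. Under the mixture $\sum\pi(g,s)\PP_{g,s}$, the arms in $[K-1]$ have i.i.d.\ types and $I$ is independent of the run. The mean of $N(t)$ is then at most $Mt/(K-1)\le2x_0t/c_0$. By Markov's inequality,
\begin{equation}\label{eq:budget}
\PP_{g,s}\big(N(t)>\theta\big)\le\frac{2^{s+3}x_0t}{c_0\theta}\qquad\text{for every type and all }t,\theta>0 .
\end{equation}

Let $\beta_1<\dots<\beta_J$ be the distinct communication instants in $(\beta_0,T]$; possibly $J=0$. Put
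\[
s_0=0,\qquad s_j=s_{j-1}+\lceil\log_2(\beta_j/\beta_0)\rceil,\qquad\theta_j=\frac{2^{s_j}x_0}{64k^2}.
\]
The hypothesis on $\Sigma$ gives $s_J\le\log_2(K/2)$, so $J\le s_J\le k-1$. Let $\mathcal G_j$ be the event that $N_g(\beta_l)\le\theta_l$ for $g=1,2$ and all $0\le l\le j$. The event $\mathcal G_j$, and on this event the whole run up to time $\beta_j$, are determined by $\mathcal R$ and the first $\lfloor\theta_j\rfloor$ entries of the two stacks of $I$. To see this, simulate the run and abort when a later entry is requested.

Fix $j\ge1$ and a group $g$, and let $g'$ be the other group. There is no communication strictly between $\beta_{j-1}$ and $\beta_j$. Hence the event $\mathcal G_{j-1}\cap\{N_g(\beta_j)>\theta_j\}$ is determined by $\mathcal R$, the whole stack $(I,g)$, and only the first $\lfloor\theta_{j-1}\rfloor$ entries of the stack $(I,g')$. Passing from $\PP_0$ to $\PP_{g',s_{j-1}}$ changes the law of these last entries alone. The Kullback--Leibler divergence is at most $\theta_{j-1}/(2\cdot2^{s_{j-1}}x_0)=1/(128k^2)$. By Pinsker's inequality and \eqref{eq:budget},
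\[
\PP_0\big(\mathcal G_{j-1}\cap\{N_g(\beta_j)>\theta_j\}\big)
\le\frac1{16k}+\frac{2^9k^2\,2^{s_{j-1}-s_j}\beta_j}{c_0}
\le\frac1{16k}+\frac{2^9k^2\beta_0}{c_0}=\frac1{8k}.
\]
The same comparison with $\PP_{1,0}$ gives $\PP_0(\mathcal G_0^c)\le1/(8k)$. Therefore $\PP_0(\mathcal G_J^c)\le(2J+1)/(8k)\le1/4$.

If $\tau\le T$ then $\tau\le\beta_J$. So both $\mathcal G_J$ and $E=\mathcal G_J\cap\{\tau\le T,\ \hat a_1=K\}$ are determined by $\mathcal R$ and the first $\lfloor\theta_J\rfloor$ entries of the two stacks. For these variables, the divergence between $\PP_0$ and $\PP_\pm$ is at most $\theta_J/(Kx_0)\le1/(128k^2)$, so the total variation distance is at most $1/(16k)$. On $E$ the answer is wrong under $\PP_+$. Thus
\[
\PP_-(\tau\le T)\le\PP_-(\mathrm{err})+\PP_-(\mathcal G_J^c)+\PP_-(E)
\le\PP_-(\mathrm{err})+\PP_+(\mathrm{err})+\frac14+\frac3{16k},
\]
which proves (b). \qed

\section{Proof of Theorem \ref{thm:burn}}
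Put $y=\sqrt{2h\log(K/2)}-h$ and $T=\beta_0e^y/4$. With $t_r=q^{r+\xi}$ we have $t_r\le b_r\le2t_r$. Each term in \eqref{eq:sigma} therefore has $t_r\le T$ and is at most $y-\log(T/t_r)$. For every $\xi$,
\[
\Sigma(c_0,T)\le\sum_{j\ge0}(y-jh)_+\le\frac{(y+h)^2}{2h}=\log(K/2).
\]
Apply Lemma~\ref{lem:hard}(b) conditionally on $\xi$ and average. This gives $\PP_-(\tau>T)\ge1/2-2\delta\ge1/4$. By part (a),
\[
\E_-[\tau]\ge\frac{c_0e^y}{2^{17}k^3}\ge\frac{e^y}{80\cdot2^{17}k^4}\,\E_-[c^*(v)].
\]
Some instance in the support of $\pi_-$ satisfies the same inequality between $\E_v[\tau]$ and $c^*(v)$. Finally, $y\ge\sqrt{2h\log K}-2h-1$. \qed

\section{Proofs of Theorems \ref{thm:oblivious} and \ref{thm:rounds}}
We start with a fact about schedules. Its proof averages over a logarithmic scale, as is usual in online bidding.

\begin{lemma}\label{lem:grid}
Let $\alpha\ge\alpha_0>1$, $0<\epsilon\le1/2$ and $0<\underline t<\overline t$. Suppose that, for each $t\in[\underline t,\overline t]$, the schedule can be coupled with a random variable $\tau^t\in\{b_r\}$ such that $\PP(\tau^t\le t)\le\epsilon$ and $\E[\tau^t]\le(1+\epsilon)\alpha t$. Then every random index $\rr$ with $\PP(b_\rr\le\overline t)\le\epsilon$ satisfies
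\[
\E[\rr]\ge(1-C_0\epsilon)\,\frac{\log(\overline t/\underline t)}{\phi^{-1}(\alpha)},
\]
where $C_0$ depends only on $\alpha_0$.
\end{lemma}
\begin{proof}
Let $\Lambda=\log(\overline t/\underline t)$, $\nu(t)=\min\{b_r:b_r>t\}$ and $n=\min\{r:b_r>\overline t\}$. Then $\rr\ge n$ with probability at least $1-\epsilon$.

For a deterministic schedule, $(1-\epsilon)\nu(t)\le\E[\tau^t]$, so $\nu(t)\le\alpha e^{3\epsilon}t$ on $[\underline t,\overline t]$. Iterating $\nu$ from $\underline t$ shows that $n\ge\Lambda/(\log\alpha+3\epsilon)$. This gives the claim.

For a random schedule, let $y=\phi^{-1}(\alpha)$ and
\[
\Psi=\int_{\underline t}^{\overline t}\Big(e^y-\frac{\nu(t)}t\Big)_+\frac{dt}t\le e^y\Lambda .
\]
Only $b_1,\dots,b_n$ occur as values of $\nu$. Each contributes at most $\int_0^y(e^y-e^x)\,dx=y(e^y-\alpha)$, so $\Psi\le ny(e^y-\alpha)$. Also $(e^y-\nu(t)/t)_+\ge e^y\mathbf 1_{\{\tau^t>t\}}-\tau^t/t$. Hence $\E[\Psi]\ge((1-\epsilon)e^y-(1+\epsilon)\alpha)\Lambda$, and
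\[
y(e^y-\alpha)\,\E[\rr]\ge\E[\Psi]-\epsilon e^y\Lambda\ge(e^y-\alpha-3\epsilon e^y)\Lambda .
\]
The claim follows because $\alpha e^{-y}=(1-e^{-y})/y$ stays below $1$ by a margin depending only on $\alpha_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:oblivious}]
Fix $\epsilon\in(0,1/2]$. Let $\tau^t$ be the stopping time on $v$ at the confidence level for which $c^*(v)L=t\sqrt{1+\epsilon}$. By the hypothesis and Lemma~\ref{lem:strong}, it meets the conditions of Lemma~\ref{lem:grid} for all $t$ above some $\underline t$. For a given small $\delta$, apply that lemma with $\overline t=c^*(v)L/\sqrt{1+\epsilon}$. Let $\delta\to0$ and then $\epsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rounds}]
(a) Put $\epsilon=L^{-1/4}$. By enlarging $C_0$, we may assume that $L$ exceeds a universal constant. Lemma~\ref{lem:strong} then gives $\PP_{v'}(\tau\le t)\le\epsilon$ whenever $c^*(v')L\ge(1+\epsilon)t$. Multiplying all means by $s>0$ divides the hardness by $s^2$, so every hardness in $[c_1,c_2]$ occurs. Apply Lemma~\ref{lem:grid} with $\underline t=c_1L/(1+\epsilon)$ and $\overline t=c_2L/(1+\epsilon)$, taking for $\tau^t$ the stopping time on an instance of hardness $(1+\epsilon)t/L$.

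(b) Let $A=\alpha L$, and let $c_0$ range over $[c_1,\epsilon c_2/(2^7KA)]$. We may assume that this interval has positive logarithmic length $\Lambda$. Put $T(c_0)=2^7kAc_0/\epsilon\le c_2$. The prior $\pi_-$ is supported on hardnesses in $[c_1,c_2]$, so Markov's inequality gives $\PP_-(\tau>T(c_0))\le\epsilon$. Applying Lemma~\ref{lem:hard}(b) conditionally on the schedule yields
\[
\PP\big(\Sigma(c_0,T(c_0))\le\log(K/2)\big)\le2\epsilon+4\delta .
\]
Let $\Psi\le\Lambda$ be the measure, under $dc_0/c_0$, of the set where $\Sigma(c_0,T(c_0))>\log(K/2)$. Then $\E[\Psi]\ge(1-2\epsilon-4\delta)\Lambda$.

The quantity $y=\log(2T(c_0)/\beta_0)=\log(2^{21}k^4A/\epsilon)$ does not depend on $c_0$. Let $n=\#\{r:b_r\le c_2\}$. Substituting $x=\log(2b_r/\beta_0)$ in each term of \eqref{eq:sigma}, we obtain
\[
\Psi\log(K/2)\le\int\Sigma(c_0,T(c_0))\frac{dc_0}{c_0}\le n\int_0^yx\,dx=\frac{ny^2}2 .
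\]
By Lemma~\ref{lem:strong}, on the instance $v$ we have $\tau>c_2$, and so $\rr\ge n$, except with probability at most $p=\delta+e^{-(\sqrt L-1)^2}$. Hence $\E_v[\rr]\ge2y^{-2}\log(K/2)\,(\E[\Psi]-p\Lambda)$, which gives the claim.
\end{proof}

\section{Proof of Theorem \ref{thm:pac}}
In this appendix and the next, we condition on $\xi$ unless stated otherwise, and we let the sampling rule run forever. Put
\[
\bar Z_{ij}(r)=Z_{ij}(r)-(\mu_i-\mu_j)\sqrt{P_{ij}(r)/2}=-\bar Z_{ji}(r).
\]
The following bound is obtained by the standard peeling method.

\begin{lemma}\label{lem:dev}
For $r\ge r_0$, $i\ne j$ and $x\ge0$, we have $\PP_v(\bar Z_{ij}(r)\ge1+\sqrt x)\le(1+\log t_r)e^{-x}$.
\end{lemma}
\begin{proof}
Given the past, the $Y_i(s)$ are independent Gaussians with means $\mu_i$ and variances at most $V_i(\omega(s))/n_s$. Write $P=P_{ij}(r)$ and $Q=\sqrt{2P}\,\bar Z_{ij}(r)$. The weights $\rho_{ij}(s)$ are predictable, so $\E_v[e^{\theta Q-\theta^2P/2}]\le1$ for all $\theta$.

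Let $a_0=(1/M_i+1/M_j)^{-1}$. Round $r_0$ is uniform and $n_{r_0}\ge S$, so $P\ge a_0$. Since $V_l\ge1/M_l$ for every arm $l$, also $P\le a_0t_r$. Put $y=1+\sqrt x$ and $a_n=a_0e^{2n/y}$ for $1\le n\le\lceil\frac y2\log t_r\rceil$. Suppose that $P\in[a_{n-1},a_n]$ and $\bar Z_{ij}(r)\ge y$. With $\theta=y\sqrt{2/a_n}$ and $z=\sqrt{P/a_n}\in[1-1/y,1]$,
\[
\theta Q-\theta^2P/2\ge y^2\big(1-(1-z)^2\big)\ge y^2-1=x+2\sqrt x .
\]
Markov's inequality and a union bound over $n$ give the bound $y(1+\log t_r)e^{-x-2\sqrt x}$. It remains to use $y\le e^{\sqrt x}$.
\end{proof}

A wrong output requires \eqref{eq:stop} to hold for some $r$ and some pair with $\mu_i<\mu_j$, for which $\bar Z_{ij}(r)\ge Z_{ij}(r)$. By Lemma~\ref{lem:dev}, this has probability at most $\sum_rK^2(1+\log t_r)\,\delta e^{-\ell_r}\le\delta$. Almost sure termination follows from Theorem~\ref{thm:main}, whose proof does not use correctness. \qed

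\section{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:limit}}
For an integer $\sigma\ge1$, let $\mathcal E_\sigma$ be the event that
\[
|Y_i(r)-\mu_i|\le\sigma w_i(r)\quad\text{and}\quad|\bar Z_{ij}(r)|\le1+\sigma\sqrt{\ell_r}\qquad\text{for all }r\ge r_0\text{ and }i\ne j .
\]
The Gaussian tail bound, Lemma~\ref{lem:dev} and $\ell_r\ge1$ give
\begin{equation}\label{eq:event}
\PP_v(\mathcal E_\sigma^c)\le\sum_r2K^2(1+\log t_r)e^{-\sigma^2\ell_r}\le\frac{e^{1-\sigma^2}}K .
\end{equation}
Let $d_m=\min_{j\in S_m\setminus\{a^*_m\}}\Delta_{m,j}$, so that $D_{(m,i,j)}\ge d_m$. Define
\[
f_r=\frac{F(\omega(r),D)}{c^*},\quad
\eta_r=\max_e\frac{w_i(r)+w_j(r)}{D_e},\quad
\kappa_r=\sqrt{\frac{2\ell_rc^*}{n_r}},\quad
X_r=\max_m\max_{l\in S_m}\frac{2w_l(r)-\Delta_{m,l}}{d_m}>0 .
\]
Thus $f_r$ is the inefficiency of the allocation, and $\eta_r$ is the relative width of the confidence intervals. Since $(w_i+w_j)^2\le4\ell_r(V_i+V_j)/n_r$, every positive vector $U$ satisfies
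\begin{equation}\label{eq:width}
w_i(r)+w_j(r)\le\kappa_rU_e\sqrt{F(\omega(r),U)/c^*}\quad\text{for all }e;\qquad\text{in particular }\eta_r\le\kappa_r\sqrt{f_r}.
\end{equation}
For a given $\sigma$, call a round $r\geq r_0$ \emph{accurate} if $\sigma\eta_r\le1/52$.

\begin{lemma}\label{lem:round}
On $\mathcal E_\sigma$, the following hold for every $r\ge r_0$.
\begin{enumerate}[label=(\alph*)]
\item If round $r$ is accurate, then $1/f_{r+1}\ge1-26\sigma\eta_r\ge1/2$.
\item If it is not, then $V_l(\omega(r+1))\le104\sigma S/M_l$ for all $l$, and hence $f_{r+1}\le104\sigma S$.
\item If $\sigma=1$ and $\kappa_{r+1}\le1/6$, then $X_{r+1}\le18\kappa_{r+1}\max\{1,X_r\}$ and $\eta_{r+1}\le9\kappa_{r+1}\max\{1,X_r\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
We drop the index $r$. When a client $m$ is fixed, we write $a=a^*_m$.

(a) For $l\in S_m\setminus\{a\}$ we have $Y_l+w_l-Y_a\le-\Delta_{m,l}+2\sigma(w_l+w_a)<0$. So the maximum in $U_e$ is attained at $a$. Since $w_a\le\eta d_m\le\eta D_e$,
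\[
|U_e-D_e|\le2\sigma(2w_a+w_i+w_j)\le xD_e,\qquad x\coloneqq6\sigma\eta<\tfrac12 .
\]
It follows that $\gamma\le2\eta$ and $F(\omega^U,D)\le(1+x)^2c(U)\le(\frac{1+x}{1-x})^2c^*$. As $\omega(r+1)\ge(1-\gamma)\omega^U$ entrywise, $1/f_{r+1}\ge(1-2\eta)(1-4x)\ge1-26\sigma\eta$.

(b) Since $\omega(r+1)\ge\gamma\omega^{\rm u}$, it suffices to show that $\gamma\ge1/(104\sigma)$. Suppose otherwise. Fix $m$, and let $l$ maximise $Y_l+w_l$ over $S_m$. For $j\in S_m\setminus\{l\}$,
\[
w_l+w_j\le\gamma U_{(m,l,j)}=\gamma(Y_l-Y_j+3w_l+w_j)\le\gamma(\mu_l-\mu_j)+4\sigma\gamma(w_l+w_j).
\]
Hence $0<w_l+w_j\le2\gamma(\mu_l-\mu_j)$. This forces $l=a$, and then $w_i+w_j\le2\gamma D_e$ for every triple of client $m$. So $\eta\le2\gamma$ and the round is accurate, a contradiction.

(c) On $\mathcal E_1$ we have $U\ge D$, so $c(U)\le c^*$ and $F(\omega(r+1),U)\le2c^*$. For $l\in S_m$, the definition of $X$ gives $2w_l\le\Delta_{m,l}+Xd_m$. Hence $Y_l+w_l\le\mu_a+Xd_m$ and $Y_l-w_l\ge\mu_l-\Delta_{m,l}-Xd_m$. Therefore $U_e\le2D_e+4Xd_m$. Let primes denote round $r+1$. By \eqref{eq:width},
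\[
w'_i+w'_j\le3\kappa'(D_e+2Xd_m).
\]
This gives the bound on $\eta'$. For $l\ne a$, the triple $(m,a,l)$ and $6\kappa'\le1$ give $2w'_l-\Delta_{m,l}\le12\kappa'Xd_m$. A triple $(m,a,l)$ with $D_e=d_m$ gives $2w_a'\le6\kappa'(1+2X)d_m$. These two inequalities give the bound on $X'$.
\end{proof}

Put $B_1=B$, and $B_\sigma=S$ for $\sigma\ge2$.

\begin{lemma}\label{lem:burnin}
Fix $R\ge r_0$ and put $H_R=c^*\ell_R+S$. On $\mathcal E_\sigma$, every round $r\le R$ with $t_r\ge C_\lambda\sigma^3H_RB_\sigma$ is accurate.
\end{lemma}
\begin{proof}
Since $t_{r_0}\le C_\lambda S$, we may take the constant large enough that such rounds have $r\ge r_0$. By \eqref{eq:nr},
\begin{equation}\label{eq:kappa}
\kappa_r^2\le\frac{4qH_R}{\lambda t_r}\qquad(r_0\le r\le R).
\end{equation}
We have $f_{r_0}\le S$, so parts (a) and (b) of Lemma~\ref{lem:round} give $f_r\le104\sigma S$ for all $r\geq r_0$. With \eqref{eq:width}, this proves the claim with $S$ in place of $B_\sigma$, for every $\sigma\ge1$.

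It remains to prove the claim for $\sigma=1$ with $e^{\sqrt{2h\log W}}$ in place of $B_1$. All rounds below are at most $R$. Let $r_1$ be the first $r\ge r_0$ with $t_r\ge4\cdot10^6qH_R/\lambda$. Then $t_{r_1}\le C_\lambda H_R$ and $\kappa_{r_1+j}\le10^{-3}q^{-j/2}$. By (a) and \eqref{eq:width}, an accurate round $r\ge r_1$ is followed by another accurate round. So we are done if $r_1$ is accurate.

Otherwise, apply (b). By \eqref{eq:cstar}, $d_m^{-2}\le c^*M_{a^*_m}/2$. For $l\in S_m$ this gives
\[
\big(2w_l(r_1+1)/d_m\big)^2\le208\,\kappa_{r_1+1}^2\,W ,
\]
so $X_{r_1+1}\le q^{-1/2}\sqrt W$. By (c) and induction,
\[
X_{r_1+j}\le\max\big\{1,\ \sqrt W\,q^{-j(j+1)/4}\big\}\qquad(j\ge1).
\]
For $J=\lceil\sqrt{2\log W/h}\,\rceil$ we get $X_{r_1+J}\le1$, and then $\eta_{r_1+J+1}\le9\cdot10^{-3}$ by (c). Thus round $r_1+J+1$ and all later rounds are accurate. Finally, $t_{r_1+J+1}\le q^2t_{r_1}e^{\sqrt{2h\log W}}$.
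\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\textbf{Step 1: Accumulated information.} Work on $\mathcal E_\sigma$. Let $R\ge r_0$ be a round at which the stopping condition fails, and let $T_0=C_\lambda\sigma^3H_RB_\sigma$ be the threshold of Lemma~\ref{lem:burnin}. If $r\le R$ and $t_r\ge q^2T_0$, then rounds $r-2$ and $r-1$ are accurate. Lemma~\ref{lem:round}(a) and \eqref{eq:width} give $\eta_{r-1}\le\sqrt2\kappa_{r-1}$ and $1/f_r\ge1-26\sqrt2\,\sigma\kappa_{r-1}$. By \eqref{eq:kappa} and $S+1\le2\sqrt{H_Rt_r}$,
\[
n_r/f_r\ge t_r-t_{r-1}-C_\lambda\sigma\sqrt{H_Rt_r}.
\]
The error terms form a geometric series. Summing over these $r$,
\begin{equation}\label{eq:info}
\sum_{r=r_0}^R\frac{n_r}{f_r}\ge t_R-q^2T_0-C_\lambda\sigma\sqrt{H_Rt_R}.
\end{equation}
This holds trivially if there is no such $r$.

\textbf{Step 2: A bound on $t_R$.} Since the stopping condition fails, $Z_{aj}(R)<1+\sqrt{L+\ell_R}$ for some $m$, $a=a_m^*$ and $j\in S_m\setminus\{a\}$. On $\mathcal E_\sigma$ this implies $\Delta_{m,j}\sqrt{P_{aj}(R)/2}\le\sqrt L+4\sigma\sqrt{\ell_R}$. By the definition of $f_r$, we have $\Delta_{m,j}^2\rho_{aj}(r)/2\ge n_r/(c^*f_r)$. So the left side of \eqref{eq:info} is at most $(\sqrt{c^*L}+4\sigma\sqrt{H_R})^2$. Solving the resulting quadratic inequality in $\sqrt{t_R}$ gives
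\begin{equation}\label{eq:implicit}
t_R\le c^*L+C_\lambda\sigma\sqrt{c^*LH_R}+C_\lambda\sigma^3H_RB_\sigma .
\end{equation}

We now remove $R$ from the right side. Since $R\le(\log t_R)/h$,
\[
\ell_R\le C_\lambda\log\big(eK\log(et_R)\big)\le C_\lambda K\sqrt{t_R}.
\]
Inequality \eqref{eq:implicit} implies $t_R\le2c^*L+C_\lambda\sigma^3KH_R$. Inserting the cruder bound on $\ell_R$ and dividing by $\sqrt{t_R}\geq1$ gives $\sqrt{t_R}\le C_\lambda\sigma^3K^2(e+c^*(1+L))$. The finer bound then gives $\ell_R\le C_\lambda\sigma\ell$, and so $H_R\le C_\lambda\sigma H$. Therefore
\[
t_R\le T_\sigma\coloneqq c^*L+C_\lambda\sigma^4\big(\sqrt{c^*LH}+HB_\sigma\big).
\]
The number $T_\sigma$ increases with $\sigma$ and does not depend on $\xi$. We may assume $T_1\ge t_{r_0}$ for all $\xi$. On $\mathcal E_\sigma$, the algorithm then stops no later than the first round with $t_r>T_\sigma$.

\textbf{Step 3: Expectations.} Let $\hat\sigma$ be the least $\sigma$ for which $\mathcal E_\sigma$ holds. Let $\nu_\xi(T)=\min\{t_r:t_r>T\}$, a nondecreasing function of $T$. We have shown that
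\begin{equation}\label{eq:pathwise}
\tau\le\nu_\xi(T_{\hat\sigma})+1\le qT_{\hat\sigma}+1,\qquad\rr\le1+\log_qT_{\hat\sigma}.
\end{equation}
Let $\sigma^*$ be a positive integer random variable, independent of $\xi$, with $\PP(\sigma^*>\sigma)=e^{1-\sigma^2}/K$ for $\sigma\ge1$. By \eqref{eq:event}, it stochastically dominates $\hat\sigma$ conditionally on each value of $\xi$. Since $S/K\le1\le B$,
\[
\E[T_{\sigma^*}]\le c^*L+C_\lambda\sqrt{c^*LH}+C_\lambda HB .
\]
With \eqref{eq:pathwise}, this gives the bound on $\E_v[\tau]$ for $\xi=0$. Jensen's inequality gives the bound on $\E_v[\rr]$ for both versions. If $\xi$ is uniform and $T\ge T_1$ is fixed, then $\log_q(\nu_\xi(T)/T)$ is uniform on $(0,1]$, so $\E[\nu_\xi(T)]=T\lambda/h$. Hence $\E_v[\tau]\le1+\E[\nu_\xi(T_{\sigma^*})]=1+(\lambda/h)\E[T_{\sigma^*}]$. The additive $1$ is absorbed in $C_\lambda HB$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:limit}]
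For fixed $v$ we have $H=O(\log\log L)$, so $T_\delta(v)/L\to c^*(v)$. This gives the bounds in expectation. The variable $\hat\sigma$ is almost surely finite and does not depend on $\delta$, so \eqref{eq:pathwise} gives the last claim.
\end{proof}

\section{Proof of Theorem \ref{thm:tradeoff}}
Put $A=\alpha L$. We can write $\phi(y)=\E[e^{y\zeta}]$, with $\zeta=1$ or $\zeta$ uniform on $[0,1]$. Jensen's inequality gives $\phi^{-1}(\alpha)\le2\log\alpha$, and $\phi(\theta y)\le\phi(y)^\theta$ for $\theta\in(0,1]$.

\textbf{Upper bound.} Fix $\epsilon\in(0,1)$ and run \OTS$(\lambda)$ with
\[
h=\log(1+\lambda)=(1-\epsilon)^2\min\Big\{\phi^{-1}(\alpha),\ \frac{\log^2A}{2\log W}\Big\}.
\]
Then $\phi(h)\le\alpha^{1-\epsilon}$ and $B\le A^{1-\epsilon}$. A minimum of two numbers is at most their geometric mean, so
\[
\frac h{\log A}\le\min\bigg\{\frac{2\log\alpha}{\log L},\ \sqrt{\frac{\log\alpha}{\log W}}\bigg\}\to0
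\]
by the first condition in \eqref{eq:regime}. The third condition and $\liminf\alpha>1$ give $1/h\le A^{o(1)}$. Hence $C_\lambda$ and $\phi(h)$ are $A^{o(1)}$. For $K\le c^*(v)\le\bar c$, the second and third conditions give $H\le2\ell\,c^*(v)\le A^{o(1)}c^*(v)$. By Theorem~\ref{thm:main}, uniformly over these instances,
\[
\frac{\E_v[\tau]}{c^*(v)}\le\frac{\phi(h)T_\delta(v)}{c^*(v)}\le\alpha^{-\epsilon}A+A^{1/2+o(1)}+A^{1-\epsilon+o(1)} .
\]
This is eventually at most $A$, so the algorithm is $\alpha$-optimal on $[K,\bar c]$. The bound $T_\delta(v)$ increases with $c^*(v)$. Hence every instance with $c^*(v)\le\bar c$ has
\[
\E_v[\rr]\le1+\frac{\log(A\bar c)}h=(1+o(1))\frac{\log\bar c}{h}.
\]
Let $\epsilon\to0$.

\textbf{Lower bounds.} Apply Theorem~\ref{thm:rounds} with $c_1=K$ and $c_2=c^*(v)=\bar c$. Part (a) gives the first inequality. Under full access, it remains to treat those terms of the sequence for which $2\log K/\log^2A\ge1/\phi^{-1}(\alpha)$. Along them $\log K\ge\frac14\log A\to\infty$, so $\log(K/2)\sim\log K$. For fixed $\epsilon$, \eqref{eq:regime} gives $\log(2^{21}k^4A/\epsilon)\sim\log A$, and the last factor in part (b) is asymptotic to $\log\bar c$. Thus
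\[
\mathfrak R\ge(1-2\epsilon-o(1))\,\frac{2\log K}{\log^2A}\,\log\bar c .
\]
Let $\epsilon\to0$. \qed

\section{Proof of Proposition \ref{prop:alloc}}
The feasible set in \eqref{eq:sdp} is closed and nonempty, and $\Phi(p)\ge\max_ip_i/M_i$. So the minimum is attained.

Let $\omega\in\Gamma$ have $f=F(\omega,U)<\infty$. Then $p_i=f/V_i(\omega)$ is feasible. For $z\in\mathbb R^M$, the Cauchy--Schwarz inequality gives
\[
\sum_ip_i\langle u_i,z\rangle^2\le\sum_ip_iV_i(\omega)\sum_{m:i\in S_m}\omega_{i,m}z_m^2=f\|z\|_2^2 .
\]
So $\Phi(p)\le f$, and the minimum in \eqref{eq:sdp} is at most $c(U)$.

Conversely, take $p,z,G$ as in the statement. The irreducible blocks correspond to the connected components of the graph in which two clients are adjacent when they share an arm. All holders of a given arm lie in one block. Consider a block with Perron root $\varrho\le\Phi(p)$. For a client $m$ in this block, the eigenvector equation reads $\sum_{i\in S_m}G_i=\varrho z_m$. For an arm $i$ held in this block, it follows that
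\[
V_i(\omega^U)=\sum_{m:i\in S_m}\frac{\varrho z_m}{M_i^2G_i}=\frac{\varrho\,\langle u_i,z\rangle}{M_iG_i}=\frac{\varrho}{p_i}.
\]
Feasibility of $p$ now gives $F(\omega^U,U)\le\Phi(p)$. This proves both assertions. \qed

\end{document}
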